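# Optimal Permutations for Hierarchical Gaussian Process Matrices: An Isoperimetric Law for Off-Diagonal Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical solvers for Gaussian process (GP) regression permute the data to lower the numerical rank of off-diagonal blocks. We determine how low this rank can be made. For a Matérn kernel of smoothness $\nu$ on $n$ nodes in $d\ge2$ dimensions, the minimum $\varepsilon$-rank over all splits of proportion $\theta$ is asymptotic to $\gamma\,I(\theta)\,(n/\varepsilon)^{(d-1)/(2\nu+d)}$. Here $I$ is a weighted isoperimetric profile of the domain and $\gamma>0$ depends only on $d$ and $\nu$. Optimal aggregates converge, along subsequences, to isoperimetric regions. Nevertheless, cutting along the boundary of such a region need not be optimal. For the exponential kernel in the plane, a microscopic corrugation of the interface strictly lowers the leading constant. The nuclear norm does not detect this gain.

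**Key words.** Gaussian process, hierarchical matrices, matrix partitioning, numerical rank, isoperimetric problem

**AMS subject classifications.** 65F55, 47B06, 49Q20, 60G15

## 1. Introduction

### 1.1. Motivation and background

Let $\mathbf A=[k(x_i-x_j)]$ be the kernel matrix of a GP on $n$ nodes. A hierarchical off-diagonal low-rank (HODLR) solver splits the indices into aggregates $S$ and $S^c$, compresses $\mathbf A(S,S^c)$, and recurses. Its cost is governed by the numerical rank of this block, which depends on $S$.

The GP-HMAT solver of Keshavarzzadeh, Zhe, Kirby and Narayan [1] chooses $S$ by sorting one row of $\mathbf A$. For a decreasing radial kernel this procedure, called `permute`, selects a ball around the first node. In an experiment with the exponential kernel it lowers the rank from 500 to 206. The authors also report that optimizing the split directly, through the nuclear norm, proved difficult. This suggests the question studied here:

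*What is the smallest numerical rank that any split can achieve, and what do the best splits look like?*

The difficulty is that $S$ is an arbitrary subset, which may depend on the tolerance and need not resemble a region. Three lines of earlier work are relevant.

**Orderings and rank bounds:** Rebrova et al. [2] compare clustering methods empirically. Khan, Kandappan and Ambikasaran [3] prove upper bounds on the rank between adjacent cubes, and Singh and Ambikasaran [4] treat random nodes. These bounds concern a prescribed geometric split.

**Spectral asymptotics:** For a fixed smooth interface, the singular values of the continuum block obey a Weyl law of dimension $d-1$, by work of Laptev [5] and Grubb [6]. That law gives no information about rough interfaces that change with the tolerance.

**Variational limits:** Graph cuts on point clouds converge to weighted perimeters [7], and so do certain nonlocal energies [8]. Those functionals are sums over pairs of points, whereas numerical rank counts singular values. We borrow the scheme of cell problem, gluing and tiling from this literature. Our piecewise polynomial estimates follow the method of Birman and Solomyak [9].

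### 1.2. Contributions of this paper

1. We find the asymptotics of the minimum rank over all splits and the limiting shape of the minimizers (Theorem 4.3). To our knowledge, even its order of growth had not been established.
2. For $d=2$ and $0<\nu<1$, we prove that no fixed smooth cut attains the optimal constant (Theorem 5.4).
3. We prove that on a cylinder the flat interface exactly minimizes the nuclear norm (Proposition 5.5). This surrogate therefore cannot reward the improvement in item 2.

**Limitations of the approach:** The results are asymptotic and concern the top split of the hierarchy. The constant $\gamma$ is given by a variational problem, and we do not evaluate it. The squared exponential and $l_1$ kernels of [1] are not covered.

The paper is organized by the components of the argument. **Matrix partitioning:** Section 2 states the problem. **Rank estimates:** Section 3 gives bounds for arbitrary sets. **Optimal partitioning:** Section 4 proves the isoperimetric law. **Interfaces:** Section 5 compares smooth and corrugated cuts. Section 6 concludes, and the lemmas are proved in the Appendix.

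## 2. Matrix partitioning

### 2.1. Notation and setup

Fix $d\ge2$ and $\nu,\ell>0$, and put
$$s=2\nu+d,\qquad \alpha=(d-1)/s .$$
The Matérn kernel is normalized by $\hat k(\xi)=(\ell^{-2}+|\xi|^2)^{-s/2}$. Other normalizations only rescale the tolerance. The exponential kernel is the case $\nu=1/2$.

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $\rho$ be a probability density on $\Omega$ that extends continuously and positively to a neighborhood of $\overline\Omega$. For a tolerance $\varepsilon=\varepsilon_n$ set
$$\tau=\varepsilon/n,\qquad h=\tau^{1/s},\qquad\text{so that}\quad \tau^{-\alpha}=h^{1-d}.$$
We assume that the nodes $x_i$ lie in $\Omega$ and that $\Omega$ has a partition into sets $\Omega_i\subset B(x_i,\Delta_n)$ of $\rho$-mass $1/n$, with
$$h\to0,\qquad \Delta_n=o(h). \tag{2.1}$$
For independent samples from $\rho$, such partitions exist almost surely with $\Delta_n=O(n^{-1/d}\log n)$ [10]. Since $s>d$, condition (2.1) then covers every fixed $\varepsilon$.

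Let $R_n(S)$ be the number of singular values of $\mathbf A(S,S^c)$ exceeding $\varepsilon$, and let $E_S=\bigcup_{i\in S}\Omega_i$. With $\partial^*E$ the reduced boundary of $E$, define
$$P(E)=\int_{\partial^*E\cap\Omega}\rho^\alpha\,d\mathcal H^{d-1},\qquad I(\theta)=\min\Big\{P(E):\int_{E\cap\Omega}\rho=\theta\Big\}.$$
For $0<\theta<1$ the minimum exists and is positive. We use standard facts on sets of finite perimeter from [11].

For an operator $B$, let $N_t(B)$ count its singular values above $t$. We write $N_t(\mu,\mu')$ when $B:L^2(\mu')\to L^2(\mu)$ has kernel $k(x-y)$, and a superscript indicates another kernel. Thus
$$R_n(S)=N_\tau(\mu_S,\mu_{S^c}),\qquad \mu_S=n^{-1}\sum_{i\in S}\delta_{x_i}.$$
The *block of $E$ on $U$* uses Lebesgue measure on $E\cap U$ and $U\setminus E$. Its count is $N_t(E;U)$, or $N_t(E;U,\rho)$ when both measures are weighted by $\rho$. We call $E$ and its complement the two *colors*.

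The count is monotone in both measures, additive over direct sums, and satisfies
$$N_{t+t'}(B+B')\le N_t(B)+N_{t'}(B').$$
A family of operators is *negligible* if $N_{\eta\tau}=o(h^{1-d})$ for every $\eta>0$. Removing a negligible term costs a factor $1+\eta$ in the tolerance, and hence $(1+\eta)^\alpha$ in the normalized count $\tau^\alpha N_\tau$. We absorb such factors by relabeling $\tau$ and letting $\eta\to0$ at the end.

Throughout, $Q=(-\frac12,\frac12)^d$ and $H=\{x_d<0\}$. A block on a cube of side $L$ with constant density $\rho$ is $\rho L^s$ times a block on $Q$ with length scale $\ell/L$. Asymptotic counts on $Q$ therefore transfer to that cube with the factor
$$\rho^\alpha L^{d-1}. \tag{2.2}$$

### 2.2. Decomposition of the kernel

A kernel $G(x,y)$ on a bounded set has *order* $p>d$ if $G=\sum_rG_r$, summed over dyadic $r$ bounded above, where
$$G_r(x,y)=0\ \text{ for }|x-y|>r,\qquad |\partial^\beta G_r|\le C_\beta\, r^{p-d-|\beta|}. \tag{2.3}$$

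The series for the modified Bessel function gives $k(x)=a_0(|x|^2)+a_1(|x|^2)k_0(x)$, with $a_0,a_1$ entire and $a_1(0)=1$. Here $k_0=c_0|x|^{2\nu}$ if $\nu\notin\mathbb N$, and $k_0=c_0|x|^{2\nu}\log|x|$ otherwise. The constant $c_0\ne0$ is independent of $\ell$.

Define the model kernels
$$K_a(x)=\int_0^a r^{2\nu}\varphi(x/r)\,\frac{dr}r,$$
where $\varphi$ is smooth and supported in $|x|<1/2$:

- For $\nu\notin\mathbb N$, take $\varphi=k_0\,\psi(|x|)$, where $\psi$ vanishes near $0$ and $\int\psi(t)\,dt/t=1$.
- For $\nu\in\mathbb N$, take $\varphi=-c_0|x|^{2\nu}\psi(|x|)$, where $\psi=1$ near $0$.

In both cases $K_1-k_0$ is smooth. Hence $k$ and $K_1$ have order $s$, and $k-K_1$ has order $s+2$. Moreover $K_{a\lambda}(\lambda x)=\lambda^{2\nu}K_a(x)$.

## 3. Rank estimates

For measures $\mu,\mu'$ carried by sets $X,Y$, let $M(r)$ be the number of dyadic cubes of side $r$ that contain a point of $X$ within distance $r$ of $Y$.

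**Lemma 3.1 (upper estimate).** *Let $G$ have order $p$, let $0<b<1$, and suppose that $\mu,\mu'$ give mass $O(\delta^d)$ to every cube of side $\delta$. Then*
$$N^G_{C\delta^p}(\mu,\mu')\le C'\sum_{r\ge\delta,\ G_r\ne0}M(r)\,(r/\delta)^b .$$
*The constant $C$ is proportional to the largest of finitely many $C_\beta$ in (2.3), and $C'$ does not depend on them.*

*Proof.* See A.1.

Taking $b=1/2$ gives three consequences. Their hypotheses are needed only for $r\gtrsim h$.

- **(E1)** For order $s$, if $M(r)\le(\zeta+o(1))r^{1-d}$ as $r\to0$, then $N_{\eta\tau}\le(C_\eta\zeta+o(1))h^{1-d}$.
- **(E2)** For order $s$, if $M(r)=O(r^{2-d})$, the operator is negligible. So are smooth kernels and blocks between separated sets.
- **(E3)** For order $s+2$, if $M(r)=O(r^{1-d})$, the operator is negligible.

The constants in such asymptotic bounds for $k$ can be taken independent of $\ell$. Indeed, the pieces of $k-K_1$ carry an extra factor $r^2$, and any finite number of pieces is negligible.

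**Lemma 3.2 (lower estimate).** *Let $G$ be $k$ or $K_1$ on a bounded set. There is $c>0$ such that the following holds for all small $r$ and all $0<\eta\le\frac12$. If $U$ contains $M$ disjoint parallel cubes of side $r$, in each of which both colors have density at least $\eta$, then*
$$N^G_{c\sqrt\eta\,r^s}(E;U)\ge cM .$$

*Proof.* See A.2.

To pass between nodes and sets, fix a small $\eta$ and a grid of side $\delta=\eta h$. A set is *rounded* if in each grid cube it is empty, is the whole cube, or has density in $[\eta,1-\eta]$. Let $\Omega^-$ be the union of the grid cubes inside $\Omega$, and let $\Omega^+$ be any fixed small neighborhood of $\overline\Omega$.

**Lemma 3.3 (nodes and sets).** *For large $n$ the following hold, with $C$ independent of $\eta$.*

*(a) For every $S$ there is a set $E$, rounded in $\Omega^-$, such that $|E\triangle E_S|\le C\eta$ and $N_{(1+C\eta)\tau}(E;\Omega^-,\rho)\le R_n(S)$.*

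*(b) For every measurable $E$ there is $S$ such that $N_{(1+C\eta)\tau}(\mu_S,\mu_{S^c})\le N_\tau(E;\Omega^+,\rho)$. The masses that $\mu_S$ and $\rho1_{E\cap\Omega}$ give to the grid cubes differ by at most $C\eta$ in total.*

*(c) Let $E$ have smooth boundary, and let $E_n$ be its images under similarities tending to the identity. Let $S_n$ index the nodes in $E_n$, with boundary nodes assigned arbitrarily. For a suitable position of the grid,*
$$N_{(1+C\eta)\tau}(E_n;\Omega^-,\rho)-\eta h^{1-d}\le R_n(S_n)\le N_{(1-C\eta)\tau}(E_n;\Omega^+,\rho)+\eta h^{1-d}.$$

*Proof.* See A.3.

## 4. Optimal partitioning

### 4.1. The cell problem

Define the optimal rank per unit area of interface by
$$\gamma=\inf_{0<w<1}\ \liminf_{\tau\to0}\ \tau^\alpha\min\big\{N^{K_1}_\tau(E;Q):\ E=H\text{ outside }(1-w)Q\big\}. \tag{4.1}$$
It depends only on $d$ and $\nu$, and it is finite by (E1).

It is also positive. Slide a cube of side $r<w/2$ up a vertical column of $Q$. It starts inside $E$ and ends outside, so at some position the density of $E$ is $1/2$. There are about $r^{1-d}$ disjoint columns. Lemma 3.2, with $r$ a large multiple of $h$, gives a lower bound independent of $w$.

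A family $E_\tau$ is *tame* in a region if there $\partial E_\tau$ can be covered by $O(h^{1-d})$ cubes of side $h$. Dividing a translation $z$ into steps of length at most $h$ then gives
$$\int|1_{E_\tau}(x+z)-1_{E_\tau}(x)|\,dx\le C(|z|+h), \tag{4.2}$$
where the integral is over those $x$ whose segment to $x+z$ stays in the region.

**Lemma 4.1 (gluing).** *If $E_\tau$ is tame in $Q$ and $\limsup|(E_\tau\triangle H)\cap Q|\le\zeta$, then*
$$\liminf\tau^\alpha N_\tau(E_\tau;Q)\ge\gamma-\omega(\zeta),$$
*where $\omega$ depends only on $d,\nu$ and $\omega(\zeta)\to0$ as $\zeta\to0$. The same holds along any sequence $\tau\to0$.*

*Proof.* See A.4.

**Lemma 4.2 (tiling).** *For every $\eta>0$ there are sets $E_\tau$, equal to $H$ where $|x_d|>C_\eta h$, with $\limsup\tau^\alpha N_\tau(E_\tau;Q)\le\gamma+\eta$.*

*Proof.* See A.5.

### 4.2. The isoperimetric law

**Theorem 4.3.** *Assume (2.1), and let $n_1/n\to\theta\in(0,1)$. Then*
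$$\min_{\#S=n_1}R_n(S)=\big(\gamma\, I(\theta)+o(1)\big)\,(n/\varepsilon)^{\alpha}.$$
*If $\tau^\alpha R_n(S_n)\to\Lambda<\infty$, then a subsequence of $E_{S_n}$ converges in $L^1$ to a set $E$ with $\gamma P(E)\le\Lambda$. In particular, every limit of asymptotically optimal splits attains $I(\theta)$.*

*Proof.* **Compactness.** Let $\tau^\alpha R_n(S_n)\to\Lambda$. Fix $\eta$, and let $E_n^\eta$ be the rounded sets of Lemma 3.3(a). Within distance $2\sqrt d\,\delta$ of a boundary point of $E^\eta_n$ away from $\partial\Omega$, each color has measure at least $\eta\delta^d$.

For a compact $V\subset\Omega$, take a maximal family of disjoint cubes of side $Jh$ centered on $\partial E^\eta_n\cap V$. In each of them both colors have density at least $\eta^{d+1}J^{-d}$. The threshold in Lemma 3.2 is then
$$c\,\eta^{(d+1)/2}J^{s-d/2}\tau,$$
which exceeds $2\tau/\min\rho$ for a large fixed $J$. The family therefore has $O(R_n(S_n))$ members.

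Thus $E^\eta_n$ is tame in $V$, with a constant independent of $V$. By (4.2) and the Kolmogorov–Riesz theorem, a subsequence converges in $L^1(\Omega)$ to a set $E^\eta$ of finite perimeter.

**Lower bound.** Given $\zeta>0$, there are finitely many disjoint closed cubes $Q_j\subset\Omega$, of sides $L_j$ and bisected by half-spaces $H_j$, such that
$$|(E^\eta\triangle H_j)\cap Q_j|\le\zeta L_j^d,\qquad \sum_j(\min_{Q_j}\rho)^\alpha L_j^{d-1}\ge P(E^\eta)-\zeta .$$
To obtain them, use De Giorgi's structure theorem and the Vitali–Besicovitch theorem [11] to cover most of $\partial^*E^\eta$ by disjoint small balls in which $E^\eta$ is nearly a half-ball. Then nearly fill each equatorial disc with a fixed arrangement of cubes.

The blocks between different $Q_j$ are negligible by (E2). Monotonicity, Lemma 4.1 and (2.2) give
$$(1+C\eta)\Lambda\ge(\gamma-\omega(\zeta))(P(E^\eta)-\zeta).$$
Let $\zeta\to0$, and take a diagonal subsequence as $\eta\to0$. Since $|E^\eta_n\triangle E_{S_n}|\le C\eta$, the sets $E_{S_n}$ converge in $L^1$ to some $E$, and $E^\eta\to E$. Lower semicontinuity gives $\gamma P(E)\le\Lambda$. If $\#S_n=n_1$, then $E$ has mass $\theta$, so $\Lambda\ge\gamma I(\theta)$.

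**Upper bound.** Let $E_*$ attain $I(\theta)$. It can be approximated in $L^1(\Omega)$ and in perimeter, hence also in $P$, by polyhedral sets $E$ with $\mathcal H^{d-1}(\partial E\cap\partial\Omega)=0$ [12].

Choose disjoint small closed cubes $Q_j\subset\Omega$, each bisected by one face of $E$ and meeting no other. Choose them and $\Omega^+$ so that they cover all of $\partial E\cap\overline{\Omega^+}$ except area $\zeta$. In $Q_j$, replace $E$ by the rescaled set of Lemma 4.2 for the tolerance $\tau/\max_{Q_j}\rho$.

The block of the modified set on $\Omega^+$ has three parts.

- The blocks on the $Q_j$ contribute at most $(\gamma+\eta)\sum_j(\max_{Q_j}\rho)^\alpha L_j^{d-1}$ to the normalized count.
- The block on the rest of $\Omega^+$ contributes $O(\zeta)$ by (E1).
- The blocks between $Q_j$ and its complement are negligible by (E2), because the modification stays within $O(h)$ of the face.

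Lemma 3.3(b) now gives splits whose normalized rank is at most $\gamma I(\theta)$ and whose proportion is $\theta$, both up to arbitrarily small errors.

It remains to correct the cardinality. Before choosing the approximation, fix two balls of small radius $r_*$ in $\Omega$, meeting $E_*$ and $\Omega\setminus E_*$ respectively in positive measure. If the approximation is close enough, we reach $\#S=n_1$ by giving one color to all nodes in a concentric sub-ball of one of them, breaking ties arbitrarily.

The new block is a sub-block of the old one, plus a block between this sub-ball and its exterior. By (E1), the latter costs $C_{\eta'}r_*^{d-1}$ in the normalized count and a factor $1+\eta'$ in the tolerance. Choosing first $\eta'$, then $r_*$, and then the approximation completes the proof. ∎

**Corollary 4.4.** *Let $\hat{\mathbf A}$ be a HODLR matrix, for any permutation, whose top split has proportion tending to $\theta\in(0,1)$. If $\|\mathbf A-\hat{\mathbf A}\|_2\le\varepsilon$, its top block has rank at least $(\gamma I(\theta)-o(1))(n/\varepsilon)^\alpha$.*

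*Proof.* A matrix within $\varepsilon$ of $\mathbf A(S,S^c)$ has rank at least $R_n(S)$. ∎

## 5. Smooth and corrugated interfaces

### 5.1. Smooth interfaces

Let $k_1$ be the function on $\mathbb R$ with Fourier transform $(1+\omega^2)^{-s/2}$. Let $T$ be the Hankel operator on $L^2(0,\infty)$ with kernel $k_1(y+y')$. Denote its nonzero eigenvalues by $\lambda_j$, with real orthonormal eigenfunctions $u_j$. Put
$$\gamma_\flat=\frac{|B^{d-1}|}{(2\pi)^{d-1}}\sum_j|\lambda_j|^\alpha,$$
where $|B^{d-1}|$ is the volume of the unit ball in $\mathbb R^{d-1}$. Let $Z_L=(\mathbb R/L\mathbb Z)^{d-1}\times\mathbb R$, equipped with the periodization of $k$.

**Lemma 5.1.** *If $1\le L\le2$ and $E_\tau=H$ for $|x_d|>Ch$, then the blocks of $E_\tau$ on $Z_L$ and on $LQ$ differ by a negligible family. Moreover $\tau^\alpha N_\tau(H;Q)\to\gamma_\flat<\infty$.*

*Proof.* See A.6.

The next statement is a version of the Weyl law of [5, 6] for sampled nodes.

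**Proposition 5.2.** *Let $E$ and $S_n$ be as in Lemma 3.3(c), with $\mathcal H^{d-1}(\partial E\cap\partial\Omega)=0$. Then $\tau^\alpha R_n(S_n)\to\gamma_\flat P(E)$.*

*Proof.* By Lemma 3.3(c) we may work with the continuum blocks. Cover all but area $\zeta$ of $\partial E\cap\Omega$ by disjoint small sheared cubes. After rescaling and a rigid motion, each is $\Phi(Q)$, and in it $E=\Phi(H)$, where $\Phi(x)=(x',x_d+\psi(x'))$. Any prescribed finite number of derivatives of $\psi$ can be made smaller than $\zeta$. For $E_n$ use the images of these cubes.

The map $\Phi$ preserves volume. The kernel $K_1(\Phi x-\Phi y)-K_1(x-y)$ has order $s$ with constants $O(\zeta)$, so by Lemma 3.1 its block satisfies $N_{\eta\tau}\le C(\zeta/\eta)^\alpha h^{1-d}$.

By (E3), Lemma 5.1 and (2.2), each sheared cube therefore contributes $\gamma_\flat$ times its weighted area, up to a relative error that vanishes with $\zeta$ and the size of the cubes. The remaining blocks are controlled by (E1) and (E2), as in Theorem 4.3. ∎

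### 5.2. Corrugated interfaces

Clearly $\gamma\le\gamma_\flat$. Strict inequality comes from the mechanism of the Peierls instability [13], in which a periodic perturbation opens a spectral gap. Here we open the gap at the tolerance.

**Lemma 5.3.** *Let $d=2$ and $0<\nu<1$. Then $T$ has exactly one positive eigenvalue $\lambda_1$. It is simple and strictly largest in modulus, and $u_1(0)\ne0$. Some eigenfunction with a negative eigenvalue is also nonzero at $0$.*

*Proof.* See A.7.

**Theorem 5.4.** *If $d=2$ and $0<\nu<1$, then $\gamma<\gamma_\flat$. Hence no smooth cut as in Proposition 5.2 is asymptotically optimal.*

*Proof.* Put $\xi_j=|\lambda_j|^{1/s}$, so that $\gamma_\flat=\pi^{-1}\sum_j\xi_j$. Let $\lambda_*$ be the most negative eigenvalue having an eigenfunction that is nonzero at $0$. Choose the basis of its eigenspace so that only one member, $u_*$, is nonzero at $0$. Set
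$$q=\xi_1+\xi_*.$$

Measure lengths in units of $h$, and for small $a>0$ let $E_a=\{y<a\cos qx\}$. We work on $Z_L$, where $L\ge1$ is a multiple of $2\pi h/q$ and $L\to1$. After division by $\tau$, the kernel is the Fourier multiplier $(m_h^2+\xi^2+\omega^2)^{-s/2}$, with $m_h=h/\ell$.

The block of $E_a$ is a direct sum over $\kappa\in(2\pi h/L)\mathbb Z$ modulo $q$, and we take $|\kappa|\le q/2$. The fiber at $\kappa$ contains the frequencies $\xi\in\kappa+q\mathbb Z$. Write $K$ for the multiplier on a fiber, and $n_h(\kappa,a,t)$ for the number of singular values of the fiber block that are at least $t$. Write $n_0$ when $m_h=0$.

For $a=m_h=0$ the singular values are $(\xi_j/|\xi|)^s$. With averaged measure in $x$, the singular functions are
$$f=e^{i\xi x}|\xi|^{1/2}u_j(-|\xi|y)\ \text{ on }H,\qquad g=\operatorname{sgn}(\lambda_j)\,e^{i\xi x}|\xi|^{1/2}u_j(|\xi|y)\ \text{ on }H^c.$$
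These branches cross the level $1$ transversally at $\xi=\pm\xi_j$. Fix $0<\kappa_0<\xi_*$ such that $\pm\kappa_0$ is not a crossing.

**Step 1: coupling for $|\kappa|\ge\kappa_0$.** Take $m_h=0$ and $D=\cos(qx)\,\partial_y$. The shear $e^{aD}$ is unitary and turns the fiber block into
$$1_He^{aD}Ke^{-aD}1_{H^c}=1_HK1_{H^c}+aB'+O(a^2),\qquad B'=1_H[D,K]1_{H^c}.$$
The expansion holds in norm, uniformly in $\kappa$, because $s>2$ makes $\partial_yK$ and $\partial_y^2K$ bounded.

Let $(f,g)$ and $(\tilde f,\tilde g)$ be singular pairs with singular value $1$ and labels $(\xi,i)$ and $(\tilde\xi,j)$. The first-order perturbation matrix has entries $W=\frac12(\langle f,B'\tilde g\rangle+\langle B'g,\tilde f\rangle)$. Use $Kg=f$ on $H$, $Kf=g$ on $H^c$, the same relations for the second pair, and $D^*=-D$. This gives
$$W=\tfrac12\int_HD(\bar f\tilde f)+\tfrac12\int_{H^c}D(\bar g\tilde g).$$
After integrating in $y$, we find $W=0$ unless $|\xi-\tilde\xi|=q$, in which case
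$$W=\tfrac14|\xi\tilde\xi|^{1/2}u_i(0)u_j(0)\big(1-\operatorname{sgn}(\lambda_i\lambda_j)\big).$$
By the choice of $q$, the only coupled modes are $(\xi_1,1)$ with $(-\xi_*,*)$, and their mirror images. Call the coupling $w\ne0$.

**Step 2: the gain.** Set $t=1-ba$, with $b>0$ fixed below. There are finitely many crossings in $|\kappa|\ge\kappa_0$, and $n_0(\kappa,a,t)=n_0(\kappa,0,t)$ unless $\kappa$ is within $O(a)$ of one of them.

At displacement $az$ from a crossing, the singular values near $1$ are $1+a\sigma+o(a)$, uniformly for bounded $z$. Here $\sigma$ runs over the eigenvalues of $z\operatorname{diag}(\text{slopes})+W$. The uncoupled modes thus change $\int n_0\,d\kappa$ by $o(a)$. For a coupled pair the matrix is, up to reflection of $z$,
$$\mathbf M(z)=\begin{pmatrix}-v_1z&w\\ w&v_2z\end{pmatrix},\qquad v_1=s/\xi_1,\quad v_2=s/\xi_*.$$

If $w$ were zero, the number of eigenvalues at least $-b$ would be two on $[-b/v_2,\,b/v_1]$ and one elsewhere. This interval has length $bq/s$. Now choose $b$ with $b^2(v_1+v_2)^2<4v_1v_2w^2$. Then
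$$\det(\mathbf M(z)+b)=(b-v_1z)(b+v_2z)-w^2<0\quad\text{for all }z,$$
so the number is always one. Adding the two pairs,
$$\int_{|\kappa|\ge\kappa_0}\big(n_0(\kappa,a,t)-n_0(\kappa,0,t)\big)\,d\kappa=-\frac{2bq}{s}\,a+o(a). \tag{5.1}$$

**Step 3: the fibers $|\kappa|<\kappa_0$.** We claim that for $t\ge\frac12$, with $C$ independent of $\kappa$ and $h>0$,
$$n_h(\kappa,a,t)\le n_h(\kappa,0,(1-Ca)t). \tag{5.2}$$
If $u=Kg$, then $\||\partial_y|^su\|\le\|g\|$. For fixed $x$, split $u(x,\cdot)$ at frequency $|\omega|=1$. Since $2<s<4$, both the high part and the fourth derivative of the low part are bounded pointwise by $C\||\partial_y|^su(x,\cdot)\|$. On $[-2,2]$, the function $u(x,\cdot)$ is therefore a cubic polynomial up to an error of that size. Hence
$$\|u\|^2_{L^2(|y|<a)}\le Ca\big(\|u\|^2_{L^2(-2<y<-1)}+\|g\|^2\big).$$

On any subspace where $\|Kg\|_{L^2(E_a)}\ge t\|g\|$, it follows that $\|Kg\|_{L^2(y<-a)}\ge(1-Ca)t\|g\|$. The same argument for the adjoint replaces $E_a^c$ by $\{y>a\}$. The resulting block is a sub-block of the flat one, which proves (5.2).

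For small $a$, lowering the threshold from $t$ to $(1-Ca)t$ affects the flat count on $|\kappa|<\kappa_0$ only through branches with $\xi_j<\kappa_0$. Each gains a set of frequencies of length $O(a\xi_j)$.

**Step 4: summation.** Let $h\to0$. On $|\kappa|\ge\kappa_0$ the count is bounded and upper semicontinuous in $(\kappa,m_h)$, so its Riemann sums are asymptotically at most the integral of $n_0$. On $|\kappa|<\kappa_0$ use (5.2) and dominated convergence as in A.6. With (5.1), we obtain
$$\limsup_{h\to0}\,hN_{t\tau}(E_a;Z_L)\le\gamma_\flat t^{-\alpha}-\frac{bq}{\pi s}\,a+Ca\sum_{\xi_j<\kappa_0}\xi_j+o(a).$$
The right side is less than $\gamma_\flat t^{-\alpha}$ if first $\kappa_0$ and then $a$ is small. In the original units the corrugated sets are tame and converge to $H$. By Lemmas 5.1 and 4.1, the left side is at least $\gamma t^{-\alpha}$. ∎

### 5.3. The nuclear norm

Parvaresh and Etkin [14, Theorem 1 and Corollary 1] proved that
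$$S\mapsto\log\det\big(\mathbf I+\mathbf B(S,S^c)^*\mathbf B(S,S^c)\big)$$
is submodular for every square matrix $\mathbf B$. We combine this with a convexity argument familiar for nonlocal perimeters [15].

**Proposition 5.5.** *Let $E\subset Z_L$ agree with $H$ outside a bounded slab, and let $B_E$ be its block. Then $F_t(E)=\log\det(I+t^{-2}B_E^*B_E)$ satisfies $F_t(E)\ge F_t(H)$ for all $t>0$. Consequently $\|B_E\|_*\ge\|B_H\|_*$.*

*Proof.* These blocks are Hilbert–Schmidt, and $\|B_E-B_{E'}\|_{HS}^2\le C|E\triangle E'|$. So $F_t$ is continuous in $L^1$. It is translation invariant, and it is submodular by [14] and approximation with step kernels.

Let $v_J$ be the mean of the indicators of $J$ translates of $E$. Repeatedly replacing two sets by their union and intersection gives
$$F_t(E)\ge\int_0^1F_t(\{v_J>z\})\,dz.$$
Choose the translations independently, uniform in the periodic directions and uniform on $[0,Y]$ vertically, where $Y$ exceeds the thickness of the slab. If $m(y)$ is the density of $E$ at height $y$, then $v_J-v\to0$ in $L^1$ almost surely, where $v(y)=Y^{-1}\int_0^Ym(y-y')\,dy'$.

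We have $v'(y)=(m(y)-m(y-Y))/Y\le0$, because either $m(y)=0$ or $m(y-Y)=1$. For $0<z<1$ the set $\{v>z\}$ is therefore a translate of $H$. Along a subsequence, $\{v_J>z\}\to\{v>z\}$ for almost every $z$, and Fatou's lemma gives $F_t(E)\ge F_t(H)$. Finally, $\|B_E\|_*=\pi^{-1}\int_0^\infty F_t(E)\,dt$. ∎

### 5.4. Illustrative example

Consider uniform random nodes in the unit square and the kernel $e^{-|x|/\ell}=(2\pi/\ell)k(x)$, as in [1]. When $n$ is a power of ten, the splitting rule of [1] gives $\theta=0.1$. For $\theta\le1/\pi$, quarter discs at a corner are isoperimetric and $I(\theta)=\sqrt{\pi\theta}$ [16]. The ranks, divided by $\sqrt{\pi\theta}\,(2\pi n/(\varepsilon\ell))^{1/3}$, have the following limits.

| Split | Limit |
|---|---|
| No permutation | $\infty$ |
| `permute`, when its disc lies inside the square | $2\gamma_\flat$ |
| `permute`, started at the node nearest a corner | $\gamma_\flat$ |
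| Optimal split | $\gamma<\gamma_\flat$ |

The first row follows from Theorem 4.3. Without permutation, $1_{E_{S_n}}$ converges weakly to the constant $\theta$, so no subsequence converges in $L^1$. The middle rows follow from Proposition 5.2. Thus `permute` has the optimal order $n^{1/3}$, and starting it at a corner halves the rank of an interior disc.

## 6. Concluding remarks

The best split of a Matérn matrix is determined on two scales. Its overall shape solves an isoperimetric problem, while its interface solves the cell problem (4.1). At fixed absolute accuracy in $d\ge2$, no permutation prevents the rank of a balanced top block from growing as a power of $n$. Two questions remain open: 1) the value of $\gamma/\gamma_\flat$, and 2) whether $\gamma<\gamma_\flat$ for $d\ge3$ or $\nu\ge1$.

## Appendix A. Theoretical analysis

Polynomials in A.2 and A.3 have degree at most $m=\lceil s\rceil$. By compactness, if $X$ has density at least $\eta$ in a cube $Q'$, then every such polynomial $u$ satisfies
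$$\int_Xu^2\ge c(\eta)\,|Q'|\sup_{Q'}u^2. \tag{A.1}$$

### A.1. Lemma 3.1

The pieces with $r<\delta$ sum to a kernel of size $O(\delta^{p-d})$ supported in $|x-y|\le\delta$. By Schur's test its norm is $O(\delta^p)$.

For $r\ge\delta$, only rows in the $M(r)$ counted cubes contribute to $G_r$. Divide each of these into $O((r/\delta)^b)$ subcubes of side at most $r(\delta/r)^{b/d}$. On each subcube, replace $G_r$ by its Taylor polynomial in $x$ of a fixed degree at least $d(p+1)/b$. The resulting operator has rank $O(M(r)(r/\delta)^b)$.

The error is $O(r^{p-d}(\delta/r)^{p+1})$ and is supported in $|x-y|\le Cr$. Its norm is therefore $O(\delta^{p+1}/r)$, and these norms sum to $O(\delta^p)$. ∎

### A.2. Lemma 3.2

There is $c_1>0$ such that, for all $x\in\overline Q$ and all $Y\subset Q$ with $|Y|\ge\frac12$, the $L^2(Y)$-distance from $k_0(x-\cdot)$ to the polynomials is at least $c_1$. Otherwise (A.1) and compactness would make a translate of $k_0$ equal to a polynomial on a set of positive measure. This is impossible, since $k_0$ is analytic and nonpolynomial on the connected set $\mathbb R^d\setminus\{0\}$.

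After possibly exchanging the colors and discarding half the cubes, assume that $E^c$ has density at least $\frac12$ in each cube. Rescale one cube to $Q$, put $Y=Q\setminus E$, and divide $Q$ into $J^d$ equal subcubes. One of them, with center $x_0$, contains measure at least $\eta J^{-d}$ of $E$.

Let $g$ be the normalized component of $k_0(x_0-\cdot)$ orthogonal to the polynomials in $L^2(Y)$. Then $(k_0*g)(x_0)\ge c_1$. For a large fixed $J$, uniform continuity gives $k_0*g\ge c_1/2$ on the subcube. The rescaled kernel $r^{-2\nu}G(r\,\cdot)$ differs from $k_0$ by a polynomial and a uniformly vanishing term, so the same holds for it with $c_1/4$.

Return to the original scale. In the $i$th cube, let $g_i$ be this function with unit norm. Let $f_i$ be the normalized indicator of a subset of $E$ in the chosen subcube, of measure $\eta J^{-d}r^d$. Then
$$\langle f_i,G*g_i\rangle\ge c\sqrt\eta\,r^s.$$
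For cubes at distance $D_{ij}\ge r$, use the vanishing moments of $g_j$ and the bound $|\partial^\beta G(z)|\le C|z|^{2\nu-m-1}$ for $|\beta|=m+1$. They give
$$|\langle f_i,G*g_j\rangle|\le C\sqrt\eta\,r^s(r/D_{ij})^{d+1}.$$

Keep a fixed fraction of the cubes, mutually separated by a large multiple of $r$. The off-diagonal row and column sums of $[\langle f_i,G*g_j\rangle]$ are then at most $\frac c2\sqrt\eta\,r^s$, so all its singular values are at least $\frac c2\sqrt\eta\,r^s$. Both families are orthonormal, and the lemma follows. ∎

### A.3. Lemma 3.3

On each pair of grid cubes, discard the pieces of $k$ with $r<\delta$ and replace the others by their Taylor polynomials of degree $m$. As in A.1, the error has norm $O(\delta^s)\le C\eta\tau$ for all the measures considered here.

The singular values of the new operator are those of $\mathbf\Gamma^{1/2}\mathbf C\,\mathbf\Gamma'^{1/2}$. Here $\mathbf C$ does not depend on the measures, and $\mathbf\Gamma,\mathbf\Gamma'$ are block-diagonal Gram matrices of polynomials. Suppose that, on all but $J$ grid cubes $Q'$ and for all polynomials $u$,
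$$\int_{Q'}u^2d\tilde\mu\le(1+C\eta)\int_{Q'}u^2d\mu,\qquad \int_{Q'}u^2d\tilde\mu'\le(1+C\eta)\int_{Q'}u^2d\mu'. \tag{A.2}$$
It follows that $N_{(1+C'\eta)\tau}(\tilde\mu,\tilde\mu')\le N_\tau(\mu,\mu')+C'J$. We verify (A.2) in each case.

(a) By (2.1), on cubes inside $\Omega$,
$$\Big|\int_{Q'}u^2d\mu_S-\int_{Q'\cap E_S}u^2\rho\Big|=o(\delta^d)\sup_{Q'}u^2, \tag{A.3}$$
and likewise for $S^c$. Round $E_S$ by giving each cube in which one color has density below $\eta$ to the other color. In such a cube, the Gram form of the removed color becomes zero, and the other grows by a factor at most $1+C\eta$. Together with (A.1) and (A.3), this gives (A.2) on all of $\Omega^-$.

(b) Round $E$ in the same way. Divide the grid cubes into subcubes of side $\delta_1$, where $\Delta_n\ll\delta_1\ll\delta$. In each subcube, put into $S$ a fraction of the nodes equal to the density of the rounded set, taking the integer part.

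An absent color receives no nodes. For a color that is present, the discrete Gram form is at most the continuum form plus $o(\delta^d)\sup u^2$, also in cubes that meet $\partial\Omega$. So (A.1) gives (A.2). The statement about masses follows from the construction.

(c) Call a cube exceptional if it meets $\partial E_n$ and one color has density below $\eta_1$ in it. For a uniformly shifted grid, the expected number of exceptional cubes in $\Omega^+$ is at most $C(\eta_1^{1/d}+o(1))\delta^{1-d}$, since the interface must pass within $C(\eta_1^{1/d}+o(1))\delta$ of a parallel supporting plane of the cube. For small $\eta_1$ and a suitable shift, $C'J\le\eta h^{1-d}$.

The set $E_{S_n}\triangle(E_n\cap\Omega)$ lies within $\Delta_n$ of $\partial E_n$. On the other cubes, (A.1) and (A.3) therefore give (A.2) in both required directions. ∎

### A.4. Lemma 4.1

Fix $\eta$. All scales below satisfy $r\gtrsim_\eta h$. We use the following operation twice.

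Let $E,F$ be tame, let $\psi$ be 1-Lipschitz, and put $U_t=Q\cap\{\psi<t\}$. Let $E'$ equal $E$ on $U_t$ and $F$ elsewhere. The block of $E'$ on $Q$ is the block of $E$ on $U_t$ plus a *remainder*, consisting of three blocks in which some variable lies outside $U_t$.

A pair at distance at most $r$ that contributes to the remainder is of one of two types:

1. The points have different $F$-colors.
2. One point lies in $(E\triangle F)\cap U_t$ and the other lies outside $U_t$.

In type 2, both points satisfy $|\psi-t|\le r$. A cube meeting $E\triangle F$ is contained in it or meets its boundary. Hence, on average over $t$ in an interval of length $w$, type 2 contributes to $M(r)$ at most
$$C\,\frac rw\Big(|E\triangle F|\,r^{-d}+O(h^{1-d})\Big). \tag{A.4}$$

**Step 1: imposing the boundary values.** Take $E=E_\tau$, $F=H$, $\psi=|x|_\infty$, $w=\sqrt\zeta$, and $t\in(\frac12-2w,\frac12-w)$.

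Type 1 contributes at most $C(w+r)r^{1-d}$. Type 2 always contributes at most $Cr^{1-d}$. For bounded $r/h$, its average is at most $(C\zeta/w+o(1))r^{1-d}$ by (A.4). Apply Lemma 3.1 with $b=\frac12$ and dominated convergence. For some $t$, the resulting tame set $E^1$ satisfies
$$N_{(1+\eta)\tau}(E^1;Q)\le N_\tau(E_\tau;Q)+(C_\eta\sqrt\zeta+o(1))h^{1-d}. \tag{A.5}$$
The tameness constant enters only the $o(1)$ term.

**Step 2: passing to the model kernel.** Small components scattered through $Q$ may violate the hypothesis of (E3), so we remove them. Put $\beta=1/(4(s+2))$, choose a dyadic $r_0\asymp h^{1-4\beta}$, and let $r_1=h^{1-5\beta}$. Let $F$ be the union of the dyadic $r_0$-cubes in which $E^1$ has density above $\frac12$.

By (4.2), the integrals of $|1_{E^1}(x)-1_{E^1}(y)|$ over pairs of equal or adjacent cubes sum to $O(r_0^{d+1})$. An equal pair contributes at least $r_0^d/2$ times the measure of its minority color. An adjacent pair with different majorities contributes at least $r_0^{2d}/4$. Therefore $|E^1\triangle F|=O(r_0)$, and $\partial F\cap Q$ consists of $O(r_0^{1-d})$ faces.

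Apply the operation to $E^1$ and $F$, with $\psi=\operatorname{dist}(\cdot,\partial F\cap Q)$ and $t\in(r_1,2r_1)$. Call the result $E^2$.

- For $r\le r_0$ there are no pairs of type 1. By (A.4), the average of $M(r)$ is $O(h^{1-d}r_0/r_1)=O(h^{1-d+\beta})$.
- For $r\ge r_0$, the number of $r$-cubes within $r+2r_1$ of $\partial F\cap Q$ is $O(r_0^{1-d}(r_1/r_0)^d)=O(h^{1-d+\beta})$.

By Lemma 3.1 with $b=\beta/2$, for some $t$ the remainder for the kernel $K_1$ has $N_{\eta\tau}=o(h^{1-d})$.

The second count also bounds the number of $r$-cubes meeting $U_t$. For the kernel $k-K_1$, Lemma 3.1 is applied with $\delta\asymp h^{s/(s+2)}\gg r_0$, so this kernel is negligible on $U_t$. Consequently
$$N^{K_1}_{(1+3\eta)\tau}(E^2;Q)\le N_{(1+\eta)\tau}(E^1;U_t)+o(h^{1-d})\le N_{(1+\eta)\tau}(E^1;Q)+o(h^{1-d}).$$

For small $h$ we have $E^2=H$ outside $(1-w)Q$. Thus (4.1) and (A.5) give
$$\liminf\tau^\alpha N_\tau(E_\tau;Q)\ge(1+3\eta)^{-\alpha}\gamma-C_\eta\sqrt\zeta .$$
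Optimizing over $\eta$ defines $\omega$. ∎

### A.5. Lemma 4.2

The kernel $K_1-K_w$ is smooth. So by (4.1), for some $w$ there are arbitrarily small $\tau_0=h_0^s$ and sets $E_0$, equal to $H$ outside $(1-w)Q$, with
$$\tau_0^\alpha N^{K_w}_{\tau_0}(E_0;Q)\le\gamma+\eta.$$
Put $\lambda=1/\lceil h_0/h\rceil$. Tile the layer $|x_d|<\lambda/2$ of $Q$ with $\lambda^{1-d}$ copies of $E_0$ scaled by $\lambda$, and use $H$ elsewhere. Write
$$k=K_{w\lambda}+(K_1-K_{w\lambda})+(k-K_1).$$

For $K_{w\lambda}$, the blocks within the tiles form a direct sum. Since $\lambda^s\tau_0\le\tau$, scaling bounds its count at $\tau$ by
$$\lambda^{1-d}(\gamma+\eta)h_0^{1-d}=(\gamma+\eta+o(1))h^{1-d}.$$
This kernel has range less than $w\lambda/2$, so its other interactions involve only points of neighboring tiles where the set equals $H$. They form fewer than $3^{d-1}$ direct sums of scaled copies of the blocks of $K_w$ between $H\cap Q$ and $(Q+z)\setminus H$, where $z\ne0$ is a horizontal lattice vector. These fixed blocks are negligible as $\tau_0\to0$, by (E2). For small $\tau_0$, their total count at $\eta\tau$ is at most $\eta h^{1-d}$.

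The kernel $K_1-K_{w\lambda}$ has only pieces with $r\ge w\lambda$, and for these $M(r)\le C_wr^{1-d}$. Lemma 3.1 bounds its count at $\eta\tau$ by
$$C_{w,\eta}\lambda^{1-d}(\lambda/h)^{1/2}\le C'_{w,\eta}\,h_0^{d-3/2}h^{1-d},$$
which is at most $\eta h^{1-d}$ for small $h_0$. Finally, $k-K_1$ is negligible by (E3). Fixing $h_0$ and renaming $\eta$ finishes the proof. ∎

### A.6. Lemma 5.1

On $LQ$, the neighboring periodic images of $k$ are negligible by (E2), and the remaining images sum to a smooth kernel.

If one variable lies outside $LQ$, the two variables are vertically separated by at least $\frac14$. There the kernel is smooth, with exponentially decaying derivatives. Truncate to $|x_d|,|y_d|\le C\log(1/\tau)$, and use Taylor polynomials of high fixed degree on cubes of side $h^{1/(2d)}$. The error is $o(\tau)$ and the rank is $O(h^{-1/2}\log(1/h))$, so this part is negligible too.

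On $Z_1$, a Fourier series decomposes the block of $H$ into copies of $(\ell^{-2}+|\xi|^2)^{-s/2}T$. Hence
$$N_\tau(H;Z_1)=\sum_j\#\big\{\xi\in2\pi\mathbb Z^{d-1}:(\ell^{-2}+|\xi|^2)^{s/2}<|\lambda_j|/\tau\big\}.$$
The left side is $O(\tau^{-\alpha})$ by the first part and (E1), so Fatou's lemma gives $\sum|\lambda_j|^\alpha<\infty$. The $j$th term is at most $C(|\lambda_j|/\tau)^\alpha$, and dominated convergence gives the limit $\gamma_\flat$. ∎

### A.7. Lemma 5.3

Since $(1+\omega^2)^{-s/2}=|(1+i\omega)^{-1-\nu}|^2$, for $y\ge0$ we have
$$k_1(y)=\Gamma(1+\nu)^{-2}e^{-y}\int_0^\infty t^\nu(t+y)^\nu e^{-2t}\,dt>0 .$$
By the Perron–Frobenius theorem, $\lambda_1$ is simple and strictly dominant, with $u_1>0$. Also $u_1(0)=\lambda_1^{-1}\int_0^\infty k_1u_1>0$.

For $0<\nu<1$, we have $z^\nu=c\int_0^\infty(1-e^{-zv})v^{-1-\nu}dv$ with $c>0$. Substituting $z=t+y+y'$ shows that $\langle u,Tu\rangle\le0$ whenever $\int_0^\infty e^{-y}u(y)\,dy=0$. So there is no second positive eigenvalue.

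Finally, $\langle k_1,u\rangle=(Tu)(0)$ for every $u$. If all eigenfunctions with negative eigenvalues vanished at $0$, then $k_1$ would be orthogonal to them and to $\ker T$, and so $Tk_1=\lambda_1k_1$. Differentiating at $0$ would give
$$\lambda_1k_1'(0)=\int_0^\infty k_1'k_1=-\tfrac12k_1(0)^2\ne0 .$$
But $s>2$ makes $k_1$ an even $C^1$ function, so $k_1'(0)=0$. This is a contradiction. ∎
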